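\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}
\newcommand{\rrs}{\mathrm{RRS}}
\newcommand{\vA}{\mathbf{A}}
\newcommand{\vB}{\mathbf{B}}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}
\title{Nash Welfare, Sylvester's Sequence,\\ and the Round Robin Share of Private Goods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the division of indivisible private goods among players with additive utilities. Conitzer, Freeman, and Shah showed that the fraction of the \emph{round robin share} guaranteed by the maximum Nash welfare solution lies between $1/2$ and $2/3$, and asked whether it exceeds $1/2$. We prove that, in the worst case over all numbers of players, it is exactly
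\[
\Big(1+\tfrac12+\tfrac16+\tfrac1{42}+\tfrac1{1806}+\cdots\Big)^{-1}=0.59135\ldots,
\]
the reciprocal of the harmonic constant of bin packing. We also show that no mechanism can deliver the full share while remaining Pareto optimal and envy-free up to one good, although any two of these three properties are compatible. For infinitely many numbers $n$ of players, the full share and Pareto optimality can force envy of $\Omega(\sqrt n)$ goods.
\end{abstract}

\section{Introduction}

Taking turns is perhaps the oldest way to divide indivisible goods. It offers a simple assurance: among $n$ players, even the one who picks last can obtain the value of her $n^{\text{th}}$ favorite good, plus that of her $(2n)^{\text{th}}$ favorite good, and so on. Conitzer, Freeman, and Shah~\cite{CFS17} named this amount the \emph{round robin share} (RRS) and proposed it as a fairness axiom. A player who is offered less has a concrete complaint, since she would have done better by taking turns in any fixed order.

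Taking turns can be wasteful, however. The best known remedy is the \emph{maximum Nash welfare} (MNW) solution, which maximizes the product of the utilities. Like round robin, it is envy-free up to one good (EF1), and unlike round robin, it is Pareto optimal (PO)~\cite{CKMP19}. But it does not preserve the round robin share. Suppose that Alice values four goods at $(1,1,1/2,1/2)$ and Bob values them at $(1,1,0,0)$. Picking second assures Alice of $3/2$. Yet the product of the utilities is maximized by giving Bob the first two goods, which leaves Alice with $1$.

This example is from Conitzer et al., who also proved that MNW always provides $n/(2n-1)>1/2$ of the share. They left open whether it provides a constant fraction greater than $1/2$. Their result raises a second question as well: is the loss a defect of MNW, or must every mechanism that satisfies EF1 and PO give up part of the share? We answer both questions.

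\subsection{Our Results}

All of our results concern private goods and non-negative additive utilities. The main ones involve the sequence $1,2,6,42,1806,\ldots$, in which each term $t$ is followed by $t(t+1)$. Write $t_k$ for its $k^{\text{th}}$ term, let $h_K=\sum_{k\le K}1/t_k$, and let $h_\infty=1.69103\ldots$ be the limit of $h_K$.

First, we show that MNW always provides a $1/h_\infty$ fraction of the round robin share, and we construct examples showing that no larger constant holds for all $n$. For $n=t_K$ players, the worst-case fraction is exactly $1/h_K$. Thus Alice and Bob's $2/3$ begins the sequence $2/3,\ 3/5,\ 42/71,\ldots$ of exact guarantees for $2,\ 6,\ 42,\ldots$ players.

The earlier guarantee was derived from EF1, which cannot give a constant above $1/2$~\cite[Lemma~9]{CFS17}. We instead view the bundles of an MNW allocation as bins, in which a good worth $x$ times a player's utility occupies space $x/(1+x)$. Counting space alone does not give the right constant. The remaining step is an integrality argument, which leads to a known problem in the geometry of numbers.

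Second, we show that RRS, EF1, and PO cannot always be satisfied together. Our smallest example has $91$ players. More generally, for each $t\in\{6,42,1806,\ldots\}$ we construct an instance with $(t+1)(2t+1)$ players in which every RRS and PO allocation has envy that survives the removal of $t-2$ goods.

Finally, we consider weighted welfare maximization, the approach behind the polynomial time algorithm of Conitzer et al.\ for a weaker share. They observed that it cannot achieve RRS. We show that its limit is exactly $n/(2n-1)$, so for large $n$ it is worse than MNW. Table~\ref{tab} collects these results.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|cc}
 & Previous bounds & This paper\\ \hline
MNW & $[1/2,\,2/3]$ & $1/h_\infty=0.59135\ldots$ (Cor.~\ref{cor})\\
Best mechanism with EF1 and PO & $[1/2,\,1]$ & $[1/h_\infty,\,1)$ (Th.~\ref{thm:guarantee},~\ref{thm:impossible})\\
Best weighted welfare maximizer & $[1/2,\,1)$ & $1/2$ (Th.~\ref{thm:weighted})
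\end{tabular}
\caption{The fraction of the round robin share that can be guaranteed for all numbers of players. The previous bounds follow from~\cite{CFS17,BKV18}.}
\label{tab}
\end{table}

\subsection{Related Work}

To our knowledge, the bounds of Conitzer et al.~\cite[Theorem~10]{CFS17} for private goods have not been improved before. Caragiannis et al.~\cite{CKMP19} determined the fraction of the larger \emph{maximin share} that MNW guarantees, which is $\Theta(1/\sqrt n)$. Our Lemma~\ref{lem:bins} uses their method of transferring a single good. Garg, Kulkarni, and Murhekar~\cite{GKM21} study MNW and a version of RRS in a different model, in which a set of public goods is selected.

Kahana~\cite{Kah26} recently proved that RRS and PO are compatible with proportionality up to one issue, even for public decisions. For private goods, that axiom is a relaxation of EF1, and Theorem~\ref{thm:impossible} shows that it cannot be replaced by EF1. Other known conflicts between efficiency and relaxed envy-freeness involve equitability~\cite{FSVX19} or envy-freeness up to any good~\cite{MRT26}. The instance in Theorem~\ref{thm:weighted} adapts an example with common and signature goods that Barman, Krishnamurthy, and Vaish~\cite[Appendix~B.5]{BKV18} used to bound Nash welfare.

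The constant $h_\infty$ is the limiting ratio of the Harmonic bin packing algorithm of Lee and Lee~\cite{LL85}. The rounding in Lemma~\ref{lem:round} is a dual feasible function, a standard tool for bin packing lower bounds~\cite{FS01}. Lemma~\ref{lem:major} is a form of the sharp version of a lemma of Hensley~\cite{Hen83}, developed by Averkov~\cite{Ave12} and Ambro~\cite{Amb16}. We claim no novelty for it. The proof we include combines their use of the geometry of numbers with a variant of an argument of Soundararajan~\cite{Sou05}.

\section{Model}

There is a set $N=\{1,\ldots,n\}$ of players and a set $M$ of $m$ goods. Player $i$ has utility $u_i(g)\ge0$ for good $g$, and $u_i(B)=\sum_{g\in B}u_i(g)$ for a bundle $B\subseteq M$. An \emph{allocation} $\vA=(A_1,\ldots,A_n)$ is a partition of $M$.

\para{Sylvester's sequence.} Let $t_1=1$, $q_k=t_k+1$, and $t_{k+1}=t_kq_k$. The numbers $q_k=2,3,7,43,\ldots$ form Sylvester's sequence. Since $1/q_k=1/t_k-1/t_{k+1}$, we have
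\begin{equation}\label{eq:syl}
\prod_{k\le j}q_k=t_{j+1}
\qquad\text{and}\qquad
\sum_{k\le j}\frac1{q_k}=1-\frac1{t_{j+1}}.
\end{equation}
As above, $h_K=\sum_{k\le K}1/t_k$, with $h_0=0$.

\subsection{Efficiency and Fairness}

\para{Efficiency.} An allocation is \emph{Pareto optimal} (PO) if no other allocation makes some player better off and no player worse off.

\para{Envy.} An allocation $\vA$ is \emph{envy-free up to $k$ goods} (EF$k$) if for all players $i,j$ there is a set $X\subseteq A_j$ with $|X|\le k$ and $u_i(A_i)\ge u_i(A_j\setminus X)$.

\para{Round robin share.} Let $u_i^{(1)}\ge\cdots\ge u_i^{(m)}$ be player $i$'s utilities for the goods in sorted order. Her round robin share is
\[
\rrs_i=\sum_{k=1}^{\lfloor m/n\rfloor}u_i^{(kn)}.
\]
An allocation satisfies \emph{$\alpha$-RRS} if $u_i(A_i)\ge\alpha\cdot\rrs_i$ for every $i$. We omit $\alpha$ when it is $1$.

\subsection{Mechanisms}

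\para{Maximum Nash welfare.} An \emph{MNW allocation} is obtained by choosing a largest set $S$ of players who can all have positive utility at once, and then maximizing $\prod_{i\in S}u_i(A_i)$. Our results hold however ties are broken.

\para{Weighted welfare maximization.} An allocation is a \emph{weighted welfare maximizer} if it maximizes $\sum_i w_i\,u_i(A_i)$ for some non-negative weights $w_i$ that are not all zero. The weights may depend on the instance.

\subsection{An Example}

\begin{example}\label{ex}
There are six players and eighteen goods. Player 1 values six goods at $1$, six at $1/2$, and six at $1/6$, so $\rrs_1=5/3$. Split the first six goods into three pairs and the next six into two triples. Assign one of these five sets to each other player, who values its goods equally and values nothing else.

Give player 1 the last six goods, which are worth $3/5$ of her share. Taking a good from a pair would double her utility and halve its owner's. Taking a good from a triple would multiply the two utilities by $3/2$ and $2/3$. Neither move raises the product, and the calculation in Theorem~\ref{thm:example} shows that no other change does.
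\end{example}

\section{Approximation by Maximum Nash Welfare}

We begin with the guarantee, which shows that Example~\ref{ex} is the worst case for six players.

\begin{theorem}\label{thm:guarantee}
Let $K\ge1$. If $n\le t_K$ or $m<(K+1)n$, then every MNW allocation satisfies $(1/h_K)$-RRS. In particular, for all $n$ and $m$, every MNW allocation satisfies $(1/h_\infty)$-RRS.
\end{theorem}

The proof requires three lemmas. Fix an MNW allocation $\vA$ and a player $i$ with $\rrs_i>0$. Let $\sigma(x)=x/(1+x)$.

\begin{lemma}\label{lem:bins}
We have $u_i(A_i)>0$. Moreover, if $u_i$ is scaled so that $u_i(A_i)=1$, then $\sum_{g\in A_j}\sigma(u_i(g))\le1$ for every $j\ne i$.
\end{lemma}
\begin{proof}
Let $S$ be the set of players with positive utility, and suppose that $i\notin S$. For each $j\in S$, mark one good in $A_j$ that $j$ values positively. At most $n-1$ goods are marked, whereas $\rrs_i>0$ means that $i$ values at least $n$ goods positively. Giving her an unmarked one enlarges $S$, a contradiction. Hence $i\in S$.

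Now let $j\ne i$. If $j\notin S$, then $u_i(g)=0$ for all $g\in A_j$, since otherwise moving $g$ to $i$ would raise the product over $S$. If $j\in S$, then the fact that moving $g\in A_j$ to $i$ does not raise this product gives
\[
\big(1+u_i(g)\big)\Big(1-\frac{u_j(g)}{u_j(A_j)}\Big)\le1,
\qquad\text{that is,}\qquad
\sigma(u_i(g))\le\frac{u_j(g)}{u_j(A_j)}.
\]
Summing over $g\in A_j$ proves the lemma.
\end{proof}

From now on, scale $u_i$ so that $u_i(A_i)=1$. Let $d\le\lfloor m/n\rfloor$ be the number of positive terms in $\rrs_i$, and let $s_k=\sigma(u_i^{(kn)})$ for $k\le d$. Call the goods that $i$ ranks in positions $(k-1)n+1,\ldots,kn$ her $k^{\text{th}}$ \emph{block}. Every good in this block is worth at least $u_i^{(kn)}$ to her. Hence, for every non-negative and non-decreasing function $F$,
\begin{equation}\label{eq:blocks}
n\sum_{k\le d}F(s_k)\le\sum_{g\in M}F\big(\sigma(u_i(g))\big).
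\end{equation}
Player $i$'s own bundle holds slightly less than the other bins can. The next lemma uses rounding to turn this into a restriction that does not weaken as $n$ grows.

\begin{lemma}\label{lem:round}
The numbers $s_1\ge\cdots\ge s_d>0$ satisfy
\begin{equation}\label{eq:round}
\sum_{k\le d}s_k<1
\qquad\text{and}\qquad
\sum_{k\le d}\big(\lceil rs_k\rceil-1\big)\le r-2\quad\text{for every integer }r\ge2.
\end{equation}
\end{lemma}
\begin{proof}
Since $\sigma(x)<x$ for $x>0$, we have $\sum_{g\in A_i}\sigma(u_i(g))<1$. The first inequality now follows from Lemma~\ref{lem:bins} and Equation~\eqref{eq:blocks} with $F(s)=s$.

For the second, let $F(s)$ be the number of positive integers strictly below $rs$, so that $F(s)=\lceil rs\rceil-1$ for $s>0$. Write $f_g=F(\sigma(u_i(g)))$. If $f_g\ge1$, then $f_g<r\,\sigma(u_i(g))$. By Lemma~\ref{lem:bins}, for each $j\ne i$ the integer $\sum_{g\in A_j}f_g$ is therefore less than $r$, and so it is at most $r-1$.

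Next, consider $g\in A_i$ with $f_g\ge1$. From $\sigma(u_i(g))>f_g/r$ we get
\[
u_i(g)>\frac{f_g}{r-f_g}\ge\frac{f_g}{r-1}.
\]
Since $u_i(A_i)=1$, it follows that $\sum_{g\in A_i}f_g<r-1$. Altogether, $\sum_{g\in M}f_g<n(r-1)$. By Equation~\eqref{eq:blocks}, the integer $\sum_kF(s_k)$ is less than $r-1$, as required.
\end{proof}

Among the sequences that satisfy Equation~\eqref{eq:round}, the extreme one is $1/2,1/3,1/7,1/43,\ldots$ in the following sense. A proof appears in the appendix.

\begin{lemma}\label{lem:major}
Let $s_1\ge\cdots\ge s_d>0$ satisfy Equation~\eqref{eq:round}. Then $\sum_{k\le d}\psi(s_k)\le\sum_{k\le d}\psi(1/q_k)$ for every convex and non-decreasing function $\psi:[0,1)\to\mathbb R$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:guarantee}]
Players with zero share need no argument, so it suffices to show that $\rrs_i\le h_K$ under our scaling. The inverse of $\sigma$ is $\varphi(s)=s/(1-s)$. It is convex and increasing, and $\varphi(1/q_k)=1/t_k$. By Lemmas~\ref{lem:round} and~\ref{lem:major},
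\[
\rrs_i=\sum_{k\le d}\varphi(s_k)\le\sum_{k\le d}\frac1{t_k}=h_d.
\]
If $m<(K+1)n$, then $d\le K$ and we are done.

Suppose instead that $n\le t_K$. Let $\lambda=1+1/t_K$ and $\psi(s)=\max\{0,\varphi(s)-\lambda s\}$. This function is convex and non-negative with $\psi(0)=0$, so it is non-decreasing. The quantity $\varphi(1/q_k)-\lambda/q_k=(1/t_k-1/t_K)/q_k$ is positive exactly when $k<K$. Hence Lemma~\ref{lem:major} and Equation~\eqref{eq:syl} give
\begin{equation}\label{eq:psi}
\sum_{k\le d}\psi(s_k)\le\sum_{k<K}\Big(\frac1{t_k}-\frac\lambda{q_k}\Big)=h_{K-1}-\lambda\Big(1-\frac1{t_K}\Big).
\end{equation}
Set $\bar s_g=s_k$ if $g$ lies in the $k^{\text{th}}$ block for some $k\le d$, and $\bar s_g=0$ otherwise. Then $\bar s_g\le\sigma(u_i(g))$, so $\sum_{g\in A_i}\varphi(\bar s_g)\le1$, and $\sum_{g\notin A_i}\bar s_g\le n-1$ by Lemma~\ref{lem:bins}. Therefore,
\[
n\cdot\rrs_i=\sum_{g\in M}\varphi(\bar s_g)
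\le1+\sum_{g\notin A_i}\big(\lambda\bar s_g+\psi(\bar s_g)\big)
\le1+\lambda(n-1)+n\sum_{k\le d}\psi(s_k).
\]
Dividing by $n$ and substituting Equation~\eqref{eq:psi}, we obtain
\[
\rrs_i\le h_{K-1}+\frac1n+\lambda\Big(\frac1{t_K}-\frac1n\Big)
=h_K+\frac1{t_K}\Big(\frac1{t_K}-\frac1n\Big)\le h_K.\qedhere
\]
\end{proof}

We now extend Example~\ref{ex} to show that the analysis is tight.

\begin{theorem}\label{thm:example}
Let $K\ge2$, $n\ge t_K$, and $m\ge Kn$. For every $\varepsilon>0$, there is an instance with $n$ players and $m$ goods in which no MNW allocation satisfies $(1/h_K+\varepsilon)$-RRS.
\end{theorem}
\begin{proof}
Take $n$ goods of each type $k=1,\ldots,K$. The other $m-Kn$ goods are worthless to everyone, and we ignore them. Define an allocation $\vA$ as follows.
\begin{itemize}
\item Player 1 receives $t_K$ goods of type $K$.
\item For each $k<K$, there are $t_K/q_k$ players who each receive $q_k$ goods of type $k$. By Equation~\eqref{eq:syl}, these numbers of players are integers with sum $t_K-1$.
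\item Each of the remaining $n-t_K$ players receives one good of every type.
\end{itemize}
Let $k(g)$ be the type of good $g$, and fix $\delta\in(0,1)$. Each player $j\ne1$ values $g\in A_j$ at $1/q_{k(g)}$ and all other goods at zero, so $0<u_j(A_j)\le1$. Player 1 values each $g\in A_1$ at $1/t_K$ and each other good at $(1-\delta)/t_{k(g)}$. Thus $u_1(A_1)=1$ and $\rrs_1\ge(1-\delta)h_K$.

Let $\vB$ be an allocation for which $Z=B_1\setminus A_1$ is non-empty. Then
\[
u_1(B_1)\le1+\sum_{g\in Z}\frac{1-\delta}{t_{k(g)}}<\prod_{g\in Z}\Big(1+\frac1{t_{k(g)}}\Big),
\]
and for every $j\ne1$,
\[
\frac{u_j(B_j)}{u_j(A_j)}\le1-\sum_{g\in Z\cap A_j}\frac1{q_{k(g)}}\le\prod_{g\in Z\cap A_j}\Big(1-\frac1{q_{k(g)}}\Big).
\]
Since $(1+1/t_k)(1-1/q_k)=1$, multiplying these inequalities shows that $\vB$ has a strictly smaller product of utilities than $\vA$. Every MNW allocation therefore gives player 1 utility at most $1$. Taking $\delta$ small enough proves the theorem.
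\end{proof}

Let $\rho(n)$ be the largest $\alpha$ such that all MNW allocations for $n$ players satisfy $\alpha$-RRS. Theorems~\ref{thm:guarantee} and~\ref{thm:example} combine as follows.

\begin{corollary}\label{cor}
For every $K\ge2$, we have $\rho(t_K)=1/h_K$, and $1/h_{K+1}\le\rho(n)\le1/h_K$ whenever $t_K\le n\le t_{K+1}$. Hence $\inf_n\rho(n)=\lim_{n\to\infty}\rho(n)=1/h_\infty$.
\end{corollary}

The convergence is fast: $0.5913<\rho(n)<0.5916$ for all $n\ge42$. The two theorems also show that the guarantee is exactly $1/h_K$ for given $n$ and $m$ whenever $\lfloor m/n\rfloor=K\ge2$ and $n\ge t_K$.

\section{Limits of Other Mechanisms}

Round robin satisfies RRS and EF1, repeated Pareto improvements of its outcome lead to RRS and PO, and MNW satisfies EF1 and PO. We next show that no mechanism satisfies all three axioms.

\begin{theorem}\label{thm:impossible}
Let $K\ge3$ and $t=t_K$. There is an instance with $n=(t+1)(2t+1)$ players in which every allocation satisfying RRS and PO violates EF$(t-2)$. In particular, RRS, EF1, and PO are incompatible for $91$ players.
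\end{theorem}

Here is the idea. Every player starts from the same bundle, which is worth exactly her share. Players 1 and 2 can sell their large goods to a crowd of buyers, but they are paid partly in vouchers that they do not value. Player 3 will take all the vouchers in return for one large good, for which she charges a premium. Pareto optimality forces all of these trades. Only player 1 gains enough to afford the premium, and after paying it she envies player 2.

\para{The instance.} Let $L=t(t+1)=q_1\cdots q_K$, $H=2t$, and $\delta=3/t\le1/2$. Note that $n=2L+t+1$. There are $n$ \emph{large goods} of each type $k=1,\ldots,K$, together with $(H-1)n$ \emph{coins} and $n$ \emph{vouchers}. A large good of type $k$ has \emph{size} $L/q_k$. Thus type $K$ has size $t$, and by Equation~\eqref{eq:syl}, the sizes of the $K$ types sum to $L-1$. For $K=3$, the sizes are $21,14,6$, and $L=42$, $H=12$, $n=91$.

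For a bundle, let $b_k$ denote its number of goods of type $k$, $z$ the total size of its large goods, $c$ its number of coins, and $v$ its number of vouchers. The utilities are
\begin{align*}
u_1&=(H-\delta)z+c, &
u_3&=\sum_{k<K}W^{K-k}b_k+(n-H)b_K+c+v,\\
u_2&=Hz+c, &
u_j&=W^2z+Wc+v\qquad(j\ge4).
\end{align*}
We call players $4,\ldots,n$ the \emph{buyers}. The constant $W>1$ is so large that buyers compare bundles lexicographically by $(z,c,v)$, and player 3 compares them lexicographically by $(b_1,\ldots,b_{K-1},(n-H)b_K+c+v)$.

We need one fact about the sizes.

\begin{lemma}\label{lem:gap}
No bundle has size $L+1$.
\end{lemma}
\begin{proof}
The size of every type other than $k$ is divisible by $q_k$, and the $K$ sizes sum to $L-1$. Hence $L/q_k\equiv-1\pmod{q_k}$, and every bundle has $z\equiv-b_k\pmod{q_k}$. If $z=L+1$, this gives $b_1\ge1$ and $b_2\ge2$. But then $z\ge7L/6>L+1$, because $L\ge42$.
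\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:impossible}]
Let $E$ consist of one large good of each type, $H-1$ coins, and one voucher. The goods form $n$ copies of $E$, so $\rrs_j=u_j(E)$ for every player $j$. We keep accounts with two additive functions,
\[
P=Hz+c+v\qquad\text{and}\qquad Q=(H-1)z+c.
\]
In any allocation, the averages of $z$, $P$, and $Q$ over the $n$ bundles are their values on $E$, namely $L-1$, $HL$, and $(H-1)L$. Fix an allocation $\vA$ satisfying RRS, and write $z_j,c_j,v_j,P_j,Q_j$ for the values on $A_j$.

\para{Step 1: What RRS requires.} A buyer $j$ either has $z_j\ge L$, or has $z_j=L-1$ with $c_j\ge H-1$ and $c_j+v_j\ge H$. In both cases,
\begin{equation}\label{eq:buyer}
z_j\ge L-1,\qquad P_j\ge HL,\qquad Q_j\ge(H-1)L.
\end{equation}
For players 1 and 2, the inequalities $u_j(A_j)\ge u_j(E)$ rearrange to
\begin{equation}\label{eq:seller}
Q_1\ge(H-1)L+(1-\delta)(L-1-z_1),\qquad Q_2\ge(H-1)L+(L-1-z_2).
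\end{equation}
Any bundle with $z\ge L$ has $Q\ge(H-1)L$. So each $j\in\{1,2\}$ has $Q_j\ge(H-1)L$, and the inequality is strict if $z_j<L-1$.

Suppose that, for some $k\le K$, player 3 has one good of each type before $k$ and at least two of type $k$. Then $z_3\ge L(1-1/t_k+2/q_k)\ge L$. Her lexicographic preferences therefore leave three cases:
\begin{itemize}
\item[(a)] $z_3\ge L$;
\item[(b)] she has exactly one large good of each type, and $c_3+v_3\ge H$;
\item[(c)] she has exactly one good of each type $k<K$, none of type $K$, and $c_3+v_3\ge n$.
\end{itemize}
In case (a), every $Q_j$ is at least the average $(H-1)L$, so all are equal to it. Then $z_j\ge L-1$ for every player and $z_3\ge L$, which contradicts the average size. Case (a) is thus impossible.

In case (b), we have $Q_3\ge(H-1)(L-1)$, so averaging gives $Q_1\le(H-1)L+H-1$. By Equation~\eqref{eq:seller}, $z_1\ge L-1-(H-1)/(1-\delta)$. Since $t\ge6$, we conclude that in case (b),
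\begin{equation}\label{eq:gain}
\delta z_1\ge3t+3-\frac3t-\frac{3(2t-1)}{t-3}\ge3t+3-\frac12-11>t+1.
\end{equation}
Finally, $P_3\ge HL$ in case (b), and $P_3\ge H(L-1-t)+n=HL+t+1$ in case (c).

\para{Step 2: Every buyer has size $L-1$ or $L$.} We have $P_1\ge u_1(E)=HL-1-\delta(L-1)$ and $P_2\ge u_2(E)=HL-1$. All other players have $P_j\ge HL$. By averaging, each buyer $j$ has
\[
P_j\le HL+2+\delta(L-1)<HL+3t+5<H(L+2).
\]
So $z_j\le L+1$, and the claim follows from Lemma~\ref{lem:gap} and Equation~\eqref{eq:buyer}.

\para{Step 3: Completing the trades.} We build an allocation $\vA'$ that every player likes at least as much as $\vA$. Give player 3 one good of each type $k<K$ and all $n$ vouchers. On these goods, $P=HL+t+1$.

There remain $n-1=t(2t+3)$ goods of each type $k<K$, a multiple of $q_k$, and $n$ goods of type $K$, a multiple of $q_K=t+1$. Divide the remaining goods of each type $k$ into groups of $q_k$. Each group has size $L$, and their total size is $n(L-1)-(L-1-t)=(n-3)L$. Give one group to each buyer.

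Let $f=t+1$ in case (b), and $f=0$ in case (c). Distribute the coins so that
\[
P(A'_1)=P_1-f,\qquad P(A'_3)=P_3+f,\qquad P(A'_j)=P_j\ \text{ for all other } j.
\]
The numbers of coins that this requires are integers, and they sum to the supply because the total of $P$ is unchanged. They are non-negative by Step 1; for player 1, we use $P_1\ge u_1(A_1)+\delta z_1$ and Equation~\eqref{eq:gain}. Now compare the two allocations.
\begin{itemize}
\item Player 1 has utility $P_1-f\ge u_1(A_1)+\delta z_1-f$. She is no worse off, and in case (b) she is strictly better off.
\item Player 2 has utility $P_2\ge u_2(A_2)$.
\item Player 3 is indifferent. In case (c), she keeps the same numbers of large goods and the same total $c+v$. In case (b), she loses a good of type $K$, and $c+v$ rises by $Ht+f=n-H$, which is her value for that good.
\item A buyer with $z_j=L$ keeps her size and has her vouchers replaced by coins, so she is no worse off. A buyer with $z_j=L-1$ is strictly better off.
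\end{itemize}

\para{Step 4: Envy.} Suppose that $\vA$ is also PO. By Step 3, case (c) holds and every buyer has size $L$. This accounts for all the large goods, so $z_1=z_2=0$. Player 2's share then requires $c_2\ge HL-1$. As there are only $(H-1)n$ coins,
\[
c_2-c_1\ge2(HL-1)-(H-1)n=4t^2(t+1)-2-(4t^2-1)(t+1)=t-1.
\]
Player 1 values $A_1$ at $c_1$, $A_2$ at $c_2$, and each good in $A_2$ at no more than $1$. She still envies player 2 after any $t-2$ goods are removed from $A_2$.
\end{proof}

Note that $t-2>\sqrt{n/2}-3$. Note also that the instance has an exactly envy-free allocation, in which every player receives a copy of $E$, and that $\rrs_j=u_j(M)/n$. Hence proportionality and PO can force this much envy even when envy-freeness by itself is achievable.

We turn last to weighted welfare maximization. Barman et al.~\cite{BKV18} proved that every instance with additive utilities has an EF1 allocation that is Pareto optimal even among fractional allocations. By the separating hyperplane theorem, such an allocation is a weighted welfare maximizer. Since EF1 implies $n/(2n-1)$-RRS~\cite[Lemma~9]{CFS17}, some weighted welfare maximizer always achieves this fraction. No choice of weights can guarantee more, even if EF1 is not required.

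\begin{theorem}\label{thm:weighted}
For every $n\ge2$ and $\varepsilon>0$, there is an instance with $n$ players in which no weighted welfare maximizer satisfies $(n/(2n-1)+\varepsilon)$-RRS.
\end{theorem}
\begin{proof}
There are $n-1$ common goods, each worth $1$ to everyone. Player 1 has one signature good, worth $1$ to her. Each other player has $n$ signature goods, each worth $1/n$ to her. Everyone values another player's signature good at $1-\delta$ times its owner's value, where $\delta\in(0,1)$. Every player thus values $n$ goods at $1-\delta$ or more, and another $n(n-1)$ goods at $(1-\delta)/n$ or more. Her share is at least $(1-\delta)(2n-1)/n$.

A maximizer for weights $w$ gives each good $g$ to a player with the largest $w_j\,u_j(g)$. Some player $i$ of minimum weight receives no common good. If all weights are equal, this is because there are only $n-1$ common goods; otherwise, it holds for every player of minimum weight. If $w_i>0$, then $i$ loses every other player's signature good to a player with a higher weighted value. If $w_i=0$, then she receives nothing, as all utilities are positive. In either case her utility is at most $1$, and the theorem follows for small $\delta$.
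\end{proof}

\section{Discussion}

We determined the fraction of the round robin share that MNW guarantees for private goods. The proof of Theorem~\ref{thm:guarantee} only considers moving one good at a time, so the guarantee also holds for allocations that are locally optimal under such moves. By Theorem~\ref{thm:example}, global optimality adds nothing in the worst case.

Several questions remain. Corollary~\ref{cor} does not give the exact value of $\rho(n)$ between consecutive terms $t_K$. We also do not know whether RRS and PO can force envy of more than order $\sqrt n$ goods. The most interesting question is how much of the share can be guaranteed together with EF1 and PO. Because an instance has finitely many allocations, Theorem~\ref{thm:impossible} shows that the answer is strictly less than $1$. Theorem~\ref{thm:guarantee} shows that it is at least $1/h_\infty$, and any improvement must come from a mechanism other than MNW.

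\appendix
\section{Proof of Lemma~\ref{lem:major}}

We first show that for every $j\le d$,
\begin{equation}\label{eq:prodsum}
\prod_{k\le j}s_k\le1-\sum_{k\le j}s_k.
\end{equation}
We use Minkowski's theorem: a convex subset of $\mathbb R^j$ that is symmetric about the origin and has volume greater than $2^j$ contains a non-zero integer point. Consider
\[
C=\big\{y\in\mathbb R^j:\ |y_k-s_k(y_1+\cdots+y_j)|<s_k\text{ for all }k\le j\big\}.
\]
This is the preimage of a box under a linear map with determinant $1-\sum_{k\le j}s_k>0$. Its volume is $2^j\prod_{k\le j}s_k/(1-\sum_{k\le j}s_k)$. If Equation~\eqref{eq:prodsum} fails, then $C$ contains a non-zero integer point $y$. By symmetry, we may assume that $Y=\sum_ky_k\ge0$. If $Y=0$, then $|y_k|<s_k<1$ for all $k$, contrary to $y\ne0$. Hence $r=Y+1\ge2$. Each $y_k$ is an integer less than $rs_k$, so
\[
r-1=\sum_{k\le j}y_k\le\sum_{k\le j}\big(\lceil rs_k\rceil-1\big)\le\sum_{k\le d}\big(\lceil rs_k\rceil-1\big)\le r-2.
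\]
This contradiction proves Equation~\eqref{eq:prodsum}.

Next, let $e_k=1/q_k$ and $D_j=\sum_{k\le j}(e_k-s_k)$. We claim that $D_j\ge0$ for all $j\le d$. Otherwise, take the first $j$ with $D_j<0$. Using $\ln x\le x-1$, summation by parts, and $s_k\ge s_{k+1}$, we get
\[
\sum_{k\le j}\ln\frac{e_k}{s_k}\le\sum_{k\le j}\frac{e_k-s_k}{s_k}
=\frac{D_j}{s_j}+\sum_{k<j}D_k\Big(\frac1{s_k}-\frac1{s_{k+1}}\Big)<0.
\]
Together with Equation~\eqref{eq:prodsum}, $D_j<0$, and Equation~\eqref{eq:syl}, this gives the contradiction
\[
\prod_{k\le j}e_k<\prod_{k\le j}s_k\le1-\sum_{k\le j}s_k<1-\sum_{k\le j}e_k=\prod_{k\le j}e_k.
\]

Finally, let $\gamma_k$ be the right derivative of $\psi$ at $s_k$. Since $\psi$ is convex and non-decreasing, $\gamma_1\ge\cdots\ge\gamma_d\ge0$, and
\[
\sum_{k\le d}\big(\psi(e_k)-\psi(s_k)\big)\ge\sum_{k\le d}\gamma_k(e_k-s_k)
=\gamma_dD_d+\sum_{k<d}(\gamma_k-\gamma_{k+1})D_k\ge0.
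\]
This proves the lemma. \qed

\end{document}
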